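# ON THE RATE OF CONVERGENCE OF THE LEE–SEUNG ALGORITHM TO AN EXACT NONNEGATIVE FACTORIZATION

Claude

*Autonomous unpublished manuscript*

*Abstract.* Han, Han, Neumann and Prasad argued heuristically that the Lee–Seung algorithm for nonnegative matrix factorization must be slow. We prove this for sparse and for identifiable data having an exact factorization, under the assumptions below, and we find the sharp constant.

To each exact factorization $V=WH$ we attach a number $\kappa$, defined by a convex quadratic program. For every inner dimension and every positive start, if the residual is $O(1/k)$, then the rank-one terms converge to an exact factorization, and $\limsup k\|W^kH^k-V\|_F\geqslant\kappa$. It follows that the residual is never $o(1/k)$ when $V$ is indecomposable and either has a zero entry or has a unique factorization of inner dimension at least two.

Near an infinitesimally rigid factorization the bound is attained: $k(W^kH^k-V)$ converges to the solution of the quadratic program, whatever the start. If in addition $\kappa>0$ and the data carry a small error $\sigma$, then from a fixed nearby start the algorithm needs $\Theta(1/\sigma)$ iterations to reach an accuracy of order $\sigma$, whereas hierarchical alternating least squares needs $O(\log(1/\sigma))$.

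*Mathematics subject classification* (2020): 15A23, 65F55, 65K05, 90C26.

*Keywords and phrases:* nonnegative matrix factorization, multiplicative updates, ISRA, rate of convergence, identifiability, rigidity.

## 1. Introduction

Let $V\in\mathbb R_+^{m,n}$ have no zero row or column, and let $r$ be a positive integer. The nonnegative matrix factorization problem is

$$\min\ \tfrac12\|WH-V\|^2,\qquad W\in\mathbb R_+^{m,r},\quad H\in\mathbb R_+^{r,n},\tag{1.1}$$

where $\|\cdot\|$ is the Frobenius norm. The algorithm of Lee and Seung [13] starts from entrywise positive $W^0,H^0$ and computes

$$H^{k+1}=H^k\circ\frac{(W^k)^TV}{(W^k)^TW^kH^k},\qquad W^{k+1}=W^k\circ\frac{V(H^{k+1})^T}{W^kH^{k+1}(H^{k+1})^T},\tag{1.2}$$

with entrywise products and quotients. All iterates are positive. Each half of (1.2) is one step of the Image Space Reconstruction Algorithm (ISRA) for nonnegative least squares [6, 7].

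Han, Han, Neumann and Prasad [9] showed that ISRA converges linearly under strict complementarity and positive definiteness of the reduced Hessian, and sublinearly when strict complementarity fails. They inferred heuristically that (1.2) is slow, and asked for a rigorous analysis. Their theorem does not apply to (1.2) directly. The coefficient matrix changes at every step, the problem is not convex, and its minimizers are not isolated.

Lin [14] and Takahashi and Hibi [19] proved convergence results for modified versions of (1.2). Badeau, Bertin and Vincent [3] proved stability theorems with one factor fixed, discussed the case of two free factors, and studied the speed numerically. Gillis and Glineur [8] found experimentally that (1.2) is much slower than hierarchical alternating least squares (HALS) [5].

For related multiplicative methods, Chen and So [4] obtain linear rates under hypotheses that include strict complementarity. Azizian et al. [2] prove an $O(1/k)$ bound at isolated solutions satisfying a second order condition. Nakagawa et al. [16] analyze $1/k$ behavior of the Arimoto–Blahut algorithm through a truncated recurrence. We know of no earlier theorem giving the order of convergence of (1.2) to a factorization with zero entries.

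Our starting point is that the gradient vanishes at an exact factorization, so that every zero entry of $W$ or $H$ violates strict complementarity. Zeros in the factors are forced by zeros in $V$, and they are also necessary for uniqueness. Thus the degenerate case, which was not the typical one in the experiments of [9], is the normal case for a sparse or identifiable model. We prove the following.

1. **A lower bound for all data.** If the residual is $O(1/k)$, then the limit carries a constant $\kappa$ for which $\limsup k\|W^kH^k-V\|\geqslant\kappa$ (Theorem 3.1). No assumption on rank, uniqueness or convergence of the iterates is made.
2. **Zeros and uniqueness force sublinear convergence.** Let $V$ be indecomposable. If $V$ has a zero entry, the lower bound is positive, explicit and independent of $r$ (Corollary 3.2). If the factorization is unique and $r\geqslant2$, the error in its rank-one terms is at least $c/k$ for every $k$, with $c>0$ depending on the start (Corollary 3.5).
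3. **The constant is sharp.** Near an infinitesimally rigid factorization, $k(W^kH^k-V)$ converges to a matrix of norm $\kappa$ that does not depend on the start (Theorem 3.8). This covers the standard model with sufficiently scattered factors.
4. **The slowness survives noise.** Near a rigid factorization with $\kappa>0$, the algorithm needs $\Theta(1/\sigma)$ iterations to reach a small noise level $\sigma$, against $O(\log(1/\sigma))$ for HALS (Theorem 3.7 and Proposition 4.1).

We do not claim that (1.2) finds an exact factorization from every start.

Several ideas come from elsewhere. Infinitesimal rigidity of nonnegative factorizations is due to Krone and Kubjas [11], and our dual objects are analogues of the stresses of tensegrity frameworks [17]. Our upper bounds follow the error bound and Łojasiewicz methods of [15, 1]. The entropy function in Theorem 3.8 is of the kind used by Eggermont [7]. The minimum norm description of the limit parallels the maximum margin theorem of Soudry et al. [18] for logistic regression.

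Section 2 contains the definitions and the matrix lemmas. Section 3 proves the rates. Section 4 computes two examples and makes the comparison with HALS.

## 2. Preliminaries

We write $w_a$ for the $a$th column of $W$, $h_a$ for the $a$th row of $H$, and $T_a=w_ah_a$ for the $a$th *term*. The rows and columns of $V$ are $V_{i:}$ and $V_{:j}$. Put

$$R^k=W^kH^k-V,\qquad \phi_k=\|R^k\|,\qquad \delta_k=\phi_k^2-\phi_{k+1}^2 .$$

A *rescaling* replaces $(W,H)$ by $(WD,D^{-1}H)$, where $D$ is a positive diagonal matrix. It preserves the terms and commutes with (1.2).

We regard $x=(W,H)$ as a vector. Its index $\nu$ is $(i,a)$ for an entry of $W$ and $(a,j)$ for an entry of $H$. One iteration changes $x_\nu$ by

$$\Delta_\nu=-x_\nu g_\nu/p_\nu.\tag{2.1}$$

Here $p_\nu$ is the denominator in (1.2), and $g_\nu$ is the partial derivative of the objective at the moment when $x_\nu$ is updated. For example, $p_{(a,j)}=(W^TWH)_{aj}$ and $g_{(a,j)}=(W^T(WH-V))_{aj}$. The numerator in (1.2) is $p_\nu-g_\nu$.

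If $Y$ vanishes wherever $H$ does, the Cauchy–Schwarz inequality, applied to each entry of $WY$, gives

$$\|WY\|^2\leqslant\sum_{H_{aj}>0}\frac{(W^TWH)_{aj}}{H_{aj}}\,Y_{aj}^2 .\tag{2.2}$$

This is the inequality behind the monotonicity theorem of [13] and behind [9, Lemma 2.4]. We use its standard consequence in the following form.

**LEMMA 2.1.** *Neither half of (1.2) increases the residual, and in iteration $k$,*

$$\sum_\nu\frac{x_\nu g_\nu^2}{p_\nu}=\sum_\nu\frac{p_\nu\Delta_\nu^2}{x_\nu}\leqslant\delta_k .$$

*Each half changes each term by at most $\sqrt{\delta_k}$ in norm.*

*Proof.* Let $Y$ be the change in $H$. By (2.1) and (2.2), the squared residual changes by

$$2\sum g_\nu\Delta_\nu+\|WY\|^2\leqslant-\sum p_\nu\Delta_\nu^2/x_\nu,$$

the sums being over the entries of $H$. Since $p_{(a,j)}\geqslant\|w_a\|^2H_{aj}$, the decrease is at least $\sum_a\|w_aY_{a:}\|^2$. The update of $W$ is symmetric. □

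**DEFINITION 2.2.** An *exact factorization* of $V$ is a nonnegative pair with $WH=V$ and with all terms nonzero. The matrix $V$ is *identifiable* if it has exactly one exact factorization with at most $r$ terms, up to rescaling and the order of the terms. It is *indecomposable* if the bipartite graph of its nonzero entries is connected.

The factorization of an identifiable matrix has exactly $r$ terms, since otherwise a term could be split in two.

**DEFINITION 2.3.** A *stress* of an exact factorization $(W,H)$ is a matrix $S\in\mathbb R^{m,n}$ such that

$$\begin{aligned}(W^TS)_{aj}&=0\ \text{ if }H_{aj}>0, &\qquad (W^TS)_{aj}&\geqslant(W^TV)_{aj}\ \text{ if }H_{aj}=0,\\ (SH^T)_{ia}&=0\ \text{ if }W_{ia}>0, &\qquad (SH^T)_{ia}&\geqslant(VH^T)_{ia}\ \text{ if }W_{ia}=0.\end{aligned}\tag{2.3}$$

The stresses form a polyhedron. If it is nonempty, let $S^*$ be its unique element of least norm and put $\kappa(W,H)=\|S^*\|$. Otherwise put $\kappa(W,H)=\infty$.

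These objects do not change under rescaling or reordering.

**LEMMA 2.4.** *Let $(W,H)$ be an exact factorization of $V$.*

*(a) If $V$ is indecomposable, then $\kappa(W,H)=0$ if and only if $W$ and $H$ are positive.*

*(b) If $V$ is indecomposable and identifiable, $r\geqslant2$, and $(W,H)$ has $r$ terms, then $\kappa(W,H)>0$.*

*(c) If $V_{ij},V_{ij'},V_{i'j}>0$ and $V_{i'j'}=0$, then*

$$\kappa(W,H)\geqslant\kappa_0:=V_{ij}\left(\frac{\|V_{:j}\|}{V_{ij'}}+\frac{\|V_{i:}\|}{V_{i'j}}\right)^{-1}.\tag{2.4}$$

*Proof.* (a) We have $\kappa=0$ exactly when all right-hand sides of the inequalities in (2.3) vanish. This says that, for each $a$, no edge of the graph leaves the vertex set formed by the supports of $w_a$ and $h_a$. By connectedness, these supports are full.

(b) If $W$ and $H$ were positive, the identity $T_1+T_2=w_1(h_1-th_2)+(w_2+tw_1)h_2$ would give infinitely many factorizations for small $t>0$. Now apply (a).

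(c) Let $\mathcal A=\{a:H_{aj'}=0\}$. For $a\notin\mathcal A$ we have $W_{i'a}=0$. Put $u=\sum_{a\in\mathcal A}w_aH_{aj}$ and $v=\sum_{a\notin\mathcal A}W_{ia}h_a$. Then $0\leqslant u\leqslant V_{:j}$, $0\leqslant v\leqslant V_{i:}$, and $u_i+v_j=V_{ij}$. Every stress satisfies

$$\|S\|\,\|V_{:j}\|\geqslant u^TS_{:j'}\geqslant u^TV_{:j'}\geqslant u_iV_{ij'},$$

and likewise $\|S\|\,\|V_{i:}\|\geqslant v_jV_{i'j}$. Divide these inequalities by $V_{ij'}$ and $V_{i'j}$ respectively, and add. □

**DEFINITION 2.5.** (See [11].) A *flex* of an exact factorization $(W,H)$ is a pair $(X,Y)$ with $XH+WY=0$ that is nonnegative at the zero entries of $(W,H)$. The factorization is *infinitesimally rigid*, or simply *rigid*, if every flex has the form $(WD,-DH)$ with $D$ diagonal.

A matrix $H\in\mathbb R_+^{r,n}$ is *sufficiently scattered* if $y^TH\geqslant0$ implies $\mathbf 1^Ty\geqslant\|y\|$, with equality only for multiples of coordinate vectors. Huang, Sidiropoulos and Swami [10] proved that $V=WH$ is identifiable whenever $H$ and $W^T$ are both sufficiently scattered.

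**LEMMA 2.6.** *If $H$ and $W^T$ are sufficiently scattered, then $(W,H)$ is rigid.*

*Proof.* If $y^TH=0$, then $\pm\mathbf 1^Ty\geqslant\|y\|$, so $y=0$. Thus $H$, and likewise $W$, has rank $r$. Consequently every flex has the form $(WM,-MH)$.

For small $t>0$, the vector $y=e_a+tMe_a$ satisfies $Wy\geqslant0$. Let $\beta=\sum_{b\ne a}M_{ba}$. The inequality $(\mathbf 1^Ty)^2\geqslant\|y\|^2$ becomes

$$2y_a\beta+t\beta^2\geqslant t\sum_{b\neq a}M_{ba}^2 .$$

Hence $\beta\geqslant0$, and $\beta=0$ only if column $a$ of $M$ vanishes off the diagonal. The same argument for $H$ shows that every off-diagonal row sum of $M$ is at most zero. The row sums and column sums have the same total, so all of them vanish, and $M$ is diagonal. □

## 3. Rate of Convergence of the Lee–Seung Algorithm

### 3.1. A Lower Bound for Arbitrary Data

**THEOREM 3.1.** *Let $r$ and the positive start be arbitrary, and suppose that $\phi_k=O(1/k)$. Then every term $T_a^k$ converges. For the terms with nonzero limit, $w_a^k$ and $h_a^k$ also converge, and their limits form an exact factorization $(W,H)$ of $V$. Every cluster point of $(\log k)^{-1}\sum_{l<k}R^l$ is a stress of $(W,H)$. In particular,*

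$$\limsup_{k\to\infty}\ k\,\|W^kH^k-V\|\geqslant\kappa(W,H).\tag{3.1}$$

*Proof.* By Cauchy–Schwarz, $\sum_{l=k}^{2k-1}\sqrt{\delta_l}\leqslant\sqrt k\,\phi_k$. Summing over dyadic blocks gives

$$\sum_{l\geqslant k}\sqrt{\delta_l}=O(k^{-1/2}).\tag{3.2}$$

By Lemma 2.1 the terms converge, also along the half-steps, and their limits add up to $V$.

Suppose that $T_a^k$ has a nonzero limit. The relative changes of $h_a^k$ and $w_a^k$ equal the relative changes of the term in the two half-steps, so they are $O(\sqrt{\delta_k})$. Hence $w_a^k$ and $h_a^k$ converge to nonzero vectors $w_a$ and $h_a$, with errors $O(k^{-1/2})$.

Put $\Sigma^k=\sum_{l<k}R^l$. Fix such an $a$ and a column $j$, and write $\gamma=w_a^TV_{:j}$ and $\eta_k=H^k_{aj}$. If $\gamma>0$, the update gives

$$\log\frac{\eta_{k+1}}{\eta_k}=-\log\left(1+\frac{(w_a^k)^TR^k_{:j}}{(w_a^k)^TV_{:j}}\right)=-\frac{w_a^TR^k_{:j}}{\gamma}+O(k^{-3/2}).$$

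Therefore

$$w_a^T\Sigma^k_{:j}=-\gamma\log\eta_k+O(1).\tag{3.3}$$

There are three cases.

* If $H_{aj}>0$, then $\gamma\geqslant\|w_a\|^2H_{aj}>0$, and (3.3) is $O(1)$.
* If $H_{aj}=0<\gamma$, the denominator $p_{(a,j)}$ tends to $\gamma$. By Lemma 2.1,
$$|\sqrt{\eta_{k+1}}-\sqrt{\eta_k}|\leqslant|\eta_{k+1}-\eta_k|/\sqrt{\eta_k}=O(\sqrt{\delta_k}).$$
Since $\eta_k\to0$, (3.2) yields $\eta_k=O(1/k)$. Thus (3.3) is at least $\gamma\log k-O(1)$.
* If $\gamma=0$, then $V_{ij}=0$ for all $i$ in the support of $w_a$. There $R^l_{ij}\geqslant0$, so $w_a^T\Sigma^k_{:j}\geqslant0$.

The same argument applies to the entries of $W$, with $R^l$ replaced by $W^lH^{l+1}-V$. By Lemma 2.1 and (3.2), this replacement changes $\Sigma^k$ by $O(1)$. Hence every cluster point of the bounded sequence $\Sigma^k/\log k$ satisfies (2.3). Its norm is at most $\limsup k\phi_k$, which proves (3.1). □

**COROLLARY 3.2.** *Suppose that $V_{ij},V_{ij'},V_{i'j}>0$ and $V_{i'j'}=0$. Then, for every $r$ and every positive start, $\limsup k\phi_k\geqslant\kappa_0>0$, with $\kappa_0$ as in (2.4). Such indices exist in every indecomposable matrix with a zero entry.*

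*Proof.* Either $k\phi_k$ is unbounded, or Theorem 3.1 and Lemma 2.4(c) apply. A connected bipartite graph that is not complete has two vertices at distance three, which gives the last statement. □

### 3.2. When the Limit Has Zero Entries

Fix an exact factorization $x^*=(W^*,H^*)$ with $r$ terms. From now on, unless stated otherwise, the positive constants $c,C$ and those implicit in $O(\cdot)$ depend only on $x^*$.

For each $a$ choose $i_a$ with $W^*_{i_aa}>0$. Call $x$ *normalized* if $W_{i_aa}=W^*_{i_aa}$ for all $a$. Let $x^k$ be the normalized rescaling of $(W^k,H^k)$, and put $d_k=\|x^k-x^*\|$. Near $x^*$, a normalized pair and its terms are Lipschitz functions of each other. So $d_k$ is comparable there to $\sum_a\|T_a^k-T_a^*\|$.

We allow the algorithm to be run on a nonnegative matrix $\hat V$ with $\sigma=\|\hat V-V\|$ small. Then $\phi_k,\delta_k,g_\nu,p_\nu$ refer to $\hat V$, while $E=WH-V$ always refers to $V$.

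Define the matrices $J_{(a,j)}=w_a^*e_j^T$ and $J_{(i,a)}=e_ih_a^*$, and put $\gamma_\nu=\langle J_\nu,V\rangle$. Then

$$E=\sum_\nu(x_\nu-x_\nu^*)J_\nu+(W-W^*)(H-H^*).\tag{3.4}$$

Partition the indices into

$$P=\{\nu:x_\nu^*>0\},\qquad Z_+=\{\nu:x_\nu^*=0<\gamma_\nu\},\qquad Z_0=\{\nu:x^*_\nu=0=\gamma_\nu\}.$$

We have $\gamma_\nu>0$ on $P$. A stress is a matrix with $\langle J_\nu,S\rangle=0$ on $P$ and $\langle J_\nu,S\rangle\geqslant\gamma_\nu$ elsewhere. Thus $\kappa(x^*)>0$ exactly when $Z_+\neq\emptyset$.

Let $\Pi$ be the orthogonal projection onto $L=\operatorname{span}\{J_\nu:\nu\in P\}$. Put $B_\nu=(I-\Pi)J_\nu$. Let $z$ be the restriction of $x$ to $Z_+$, and write $Bz=\sum_{\nu\in Z_+}z_\nu B_\nu$.

The next lemma separates the fast part of the iteration from the slow part. It covers the entries in $Z_0$, at which the multiplier in (1.2) takes the form $0/0$ in the limit.

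**LEMMA 3.3.** *There is a constant $C_0$ such that $\zeta=\|\Pi E\|+C_0\sum_{\nu\in Z_0}x_\nu$ has the following properties. Let $x$ be positive and normalized, and let $d=\|x-x^*\|$ and $\sigma$ be sufficiently small. Put $\theta=d+\sigma$ and $\omega=d^2+\sigma$, and mark the next normalized iterate by $+$. Then*

$$\zeta^+\leqslant\zeta-c\left(\zeta^2/\theta+\|x^+-x\|\right)+C\omega,\tag{3.5}$$

$$E=Bz+O(\zeta+\omega),\tag{3.6}$$

$$\log(z_\nu^+/z_\nu)=-\langle B_\nu,Bz\rangle/\gamma_\nu+O(\zeta+\omega)\qquad(\nu\in Z_+),\tag{3.7}$$

*where $\zeta^2/\theta=0$ if $\theta=0$. The rescaling factors used in the step are $1+O(\zeta+\omega)$.*

*Proof.* Let $\Delta$ be the change (2.1) before rescaling. Lemma 2.1 gives $\|\Delta\|=O(\theta)$, and the rescaling factors are $1+O(\|\Delta\|)$. Note that $\theta^2\leqslant2\omega$.

Let $\tilde E$ be the value of $E$ after the update of $H$. Write $E'=E$ when $\nu$ is an entry of $H$, and $E'=\tilde E$ when it is an entry of $W$. Then

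$$p_\nu=\gamma_\nu+O(\theta),\qquad g_\nu=\langle J_\nu,E'\rangle+O(\omega).$$

Consequently

$$\Delta_\nu=-\frac{x_\nu^*}{\gamma_\nu}\langle J_\nu,E'\rangle+O(\omega)\quad(\nu\in P),\qquad \Delta_\nu=O(\omega)\quad(\nu\in Z_+).\tag{3.8}$$

Now let $\nu=(a,j)\in Z_0$; the entries of $W$ are treated in the same way. Since $\langle J_\nu,V\rangle=0$,

$$\langle J_\nu,E\rangle=(w_a^*)^T(WH)_{:j}\geqslant(w_a^*)^Tw_a\,x_\nu\geqslant cx_\nu.$$

Also $cx_\nu\leqslant p_\nu\leqslant C\theta$. Hence $\Delta_\nu\leqslant-cx_\nu^2/\theta+C_1\omega$ for a constant $C_1$.

Put $\eta=\sum_{Z_0}x_\nu$ and $\xi=\sum_{Z_0}(C_1\omega-\Delta_\nu)$. The summands of $\xi$ are nonnegative, and $\Delta_\nu\geqslant-x_\nu$. Therefore

$$c\eta^2/\theta\leqslant\xi\leqslant\eta+C\omega,\qquad\sum_{Z_0}|\Delta_\nu|\leqslant\xi+C\omega,\qquad\eta^+\leqslant\eta-\xi+C\omega.\tag{3.9}$$

The last inequality includes the rescaling, whose effect on $\eta$ is $O(\theta^2)$.

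Define $K_HE=\sum(x_\nu^*/\gamma_\nu)\langle J_\nu,E\rangle J_\nu$, the sum being over the entries of $H$ that lie in $P$. Define $K_W$ likewise. These operators are symmetric, map into $L$, and vanish on $L^\perp$. Inequality (2.2) at $x^*$ gives $\|K_HE\|^2\leqslant\langle K_HE,E\rangle$, so the eigenvalues of $K_H$ lie in $[0,1]$. The same holds for $K_W$.

If $(I-K_W)(I-K_H)$ preserves the norm of some $F\in L$, then $K_HF=K_WF=0$. Then $F$ is orthogonal to $L$, so $F=0$. Thus this product has norm $q<1$ on $L$.

By (3.8) and (3.9),

$$\tilde E=(I-K_H)E+O(\xi+\omega),\qquad E^+=(I-K_W)\tilde E+O(\xi+\omega).$$

Hence, for a constant $C_2$,

$$\|\Pi E^+\|\leqslant q\|\Pi E\|+C_2\xi+C\omega,\qquad\|\Delta\|=O(\|\Pi E\|+\xi+\omega).\tag{3.10}$$

With $C_0=C_2+1$ we obtain

$$\zeta^+\leqslant\zeta-(1-q)\|\Pi E\|-\xi+C\omega.$$

This implies (3.5), because $\|\Pi E\|\geqslant c\|\Pi E\|^2/\theta$, $\xi\geqslant c\eta^2/\theta$, and $\|x^+-x\|=O(\|\Delta\|)$.

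Applying $I-\Pi$ to (3.4) gives (3.6). By (3.9) and (3.10), $\|\Delta\|=O(\zeta+\omega)$, which bounds the rescaling factors. Finally, for $\nu\in Z_+$,

$$\log(z_\nu^+/z_\nu)=-g_\nu/\gamma_\nu+O(\omega+\|\Delta\|),\qquad g_\nu=\langle J_\nu,Bz\rangle+O(\zeta+\omega).$$

Since $\langle J_\nu,Bz\rangle=\langle B_\nu,Bz\rangle$, this proves (3.7). □

For the factors, we can now replace the upper limit in Theorem 3.1 by a bound that holds at every step.

**THEOREM 3.4.** *Let $\sigma=0$ and $\kappa(x^*)>0$. If $x^k\to x^*$, then $\inf_{k\geqslant1}kd_k>0$.*

*Proof.* Since $x^*$ has a zero entry, $d_k>0$. With $c$ as in (3.5), put $F_k=d_k-\zeta_k/c$, so that $F_k\to0$. For large $k$, (3.5) and the triangle inequality give

$$F_{k+1}\geqslant F_k+\zeta_k^2/d_k-Cd_k^2 .$$

If $F_k\leqslant d_k/2$, then $\zeta_k\geqslant cd_k/2$, and for large $k$ we get $F_{k+1}\geqslant F_k+c^2d_k/8$. If $F_k>d_k/2$, then $F_{k+1}\geqslant F_k-4CF_k^2$.

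Suppose that the first case occurs for all large $k$. Then $\sum d_k<\infty$, and so $\sum\phi_k<\infty$. As $\phi_k$ is nonincreasing, $k\phi_k\to0$. This contradicts Theorem 3.1.

Hence $F_k>0$ for arbitrarily large $k$. From a sufficiently large such index on, $F_{k+1}\geqslant F_k-4CF_k^2>0$ in both cases, and therefore $1/F_{k+1}\leqslant1/F_k+8C$. Since $d_k\geqslant F_k$, the result follows. □

**COROLLARY 3.5.** *Let $V$ be indecomposable and identifiable, with $r\geqslant2$ and factorization $x^*$. For every positive start, $\limsup k\phi_k\geqslant\kappa(x^*)>0$. Moreover, there is $c>0$, depending on the start, such that for all $k\geqslant1$ and all permutations $\pi$,*

$$\sum_a\|T_a^k-T^*_{\pi(a)}\|\geqslant c/k .$$

*Proof.* The first statement follows from Theorem 3.1 and Lemma 2.4(b). The displayed sum is at least $\phi_k$, so we may assume that $\phi_k\to0$.

The terms are bounded, since $0\leqslant T_a^k\leqslant W^kH^k$. By identifiability, every cluster point of $(T_1^k,\dots,T_r^k)$ is one of the finitely many orderings of the terms of $x^*$. Successive differences tend to zero by Lemma 2.1, so the sequence converges. After reordering, $x^k\to x^*$, and Theorem 3.4 applies. The sum never vanishes, because the $T_a^k$ are positive and some $T_a^*$ is not. □

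### 3.3. When the Factorization Is Rigid

Put $u_k=1/(k+1)$, $t_k=u_k+\sigma$, $\tau_k=u_k^2+\sigma$ and $\beta_k=\sqrt{t_k\tau_k}$.

**LEMMA 3.6.** *Let $x^*$ be rigid. There is $\varepsilon>0$ such that, if $d_0\leqslant\varepsilon$ and $\sigma\leqslant\varepsilon$, then Lemma 3.3 applies at every step, and*

$$c\,d_k\leqslant\|E^k\|\leqslant Ct_k,\qquad\zeta_k\leqslant C\beta_k .$$

*Proof.* Consider the closed cone of vectors $v$ with $v_\nu\geqslant0$ for $\nu\notin P$ and $v_{(i_a,a)}=0$ for all $a$. It contains $x-x^*$ for every normalized $x\geqslant0$. By rigidity, it contains no nonzero flex. Hence $\|\sum v_\nu J_\nu\|\geqslant c\|v\|$ on this cone. By (3.4), for all small $\varepsilon_0>0$,

$$d\leqslant C\|E\|\leqslant C(\phi+\sigma)\qquad\text{whenever }d\leqslant\varepsilon_0.\tag{3.11}$$

*The iterates stay close.* Take $\varepsilon$ small compared with $\varepsilon_0$. If $d_k\leqslant\varepsilon_0/2$, then Lemma 2.1 gives $d_{k+1}\leqslant\varepsilon_0/2+C\phi_0\leqslant\varepsilon_0$. Now (3.11) improves this to $d_{k+1}\leqslant C(\phi_0+\sigma)\leqslant\varepsilon_0/2$.

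*The residual decreases.* Let $\nabla$ be the gradient of $\frac12\|WH-\hat V\|^2$ at $x=x^k$, and suppose that $\phi\geqslant4\sigma$. Then $d\leqslant C\phi$, and

$$\langle\nabla,x-x^*\rangle=\big\langle WH-\hat V,\ E+(W-W^*)(H-H^*)\big\rangle\geqslant\phi(\phi-\sigma-d^2)\geqslant\phi^2/2.\tag{3.12}$$

By Lemma 2.1, $\sum x_\nu g_\nu^2\leqslant C\delta$ and $\|g-\nabla\|\leqslant C\|\Delta\|\leqslant C\sqrt\delta$. Also $\sum(x_\nu-x_\nu^*)^2/x_\nu\leqslant Cd$, because each summand is $O(d^2)$ on $P$ and equals $x_\nu$ elsewhere. By Cauchy–Schwarz, the left side of (3.12) is at most $C\sqrt{\delta d}$.

Thus $\delta_k\geqslant c\phi_k^3$, and so $\phi_{k+1}\leqslant\phi_k-c\phi_k^2$, as long as $\phi_k\geqslant4\sigma$. Since $\phi_k$ is nonincreasing, $\phi_k\leqslant\max\{4\sigma,Cu_k\}$. With (3.11), this proves the first pair of inequalities.

*The fast part is small.* From (3.5) we now have

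$$\zeta_{k+1}\leqslant\zeta_k-c\zeta_k^2/t_k+C\tau_k .$$

We use the elementary bounds $\tau_k\leqslant\beta_k\leqslant3\beta_{k+1}$ and $\beta_k-\beta_{k+1}\leqslant\frac32u_k\beta_k\leqslant3\tau_k$. Assume that $\zeta_k\leqslant A\beta_k$, which holds at $k=0$ for large $A$.

* If $\zeta_k\leqslant A\beta_k/6$ and $A\geqslant6C$, then $\zeta_{k+1}\leqslant A\beta_k/3\leqslant A\beta_{k+1}$.
* Otherwise $\zeta_{k+1}\leqslant A\beta_k-(cA^2/36-C)\tau_k$. This is at most $A\beta_{k+1}$ once $cA^2/36-C\geqslant3A$.

A sufficiently large constant $A$ completes the induction. □

**THEOREM 3.7.** *Let $x^*$ be rigid with $\kappa(x^*)>0$. Run (1.2) on $\hat V$ from a positive start with $d_0\leqslant\varepsilon$ and $\sigma\leqslant\varepsilon$. Put $s_0=\sum_{\nu\in Z_+}x_\nu^0$. Then, for all $k$,*

$$\frac{c\,\exp(-C\sigma k)}{k+1/s_0}\leqslant\|W^kH^k-V\|\leqslant C\left(\frac1{k+1}+\sigma\right),\tag{3.13}$$

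*and the same bounds hold for $d_k$.*

*Proof.* The upper bound is in Lemma 3.6. Let $s_k=\sum_{Z_+}x_\nu^k$. By (3.7) and Lemma 3.6,

$$s_{k+1}\geqslant s_k\exp(-Cs_k-C\beta_k).$$

Since $s_k$ is bounded, this gives $1/s_{k+1}\leqslant\exp(C\beta_k)\,(1/s_k+C)$. Moreover $\beta_l\leqslant u_l^{3/2}+\sqrt{2\sigma u_l}+\sigma$, so that $\sum_{l<k}\beta_l\leqslant C(1+\sigma k)$. Therefore

$$1/s_k\leqslant C\exp(C\sigma k)\,(1/s_0+k).$$

Finally, $s_k\leqslant Cd_k\leqslant C\|E^k\|$. □

The following theorem shows that the constant in (3.1) is attained, and identifies the direction of the residual as well.

**THEOREM 3.8.** *Let $x^*$ be a rigid exact factorization of $V$. It has a stress, and for $\sigma=0$ and every positive start with $d_0\leqslant\varepsilon$, the iterates converge to a rescaling of $x^*$ and*

$$\lim_{k\to\infty}k\,(W^kH^k-V)=S^*.\tag{3.14}$$

*If $V$ is also identifiable, then for every positive start either $\phi_k$ has a positive limit or (3.14) holds. This applies in particular when $H^*$ and $(W^*)^T$ are sufficiently scattered.*

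*Proof.* Here $\beta_k=O(k^{-3/2})$. The rescaling factors in Lemma 3.3 therefore have convergent products, and the iterates converge to a rescaling of $x^*$.

Put $y^k=kz^k$, which is bounded by Lemma 3.6. Equations (3.6) and (3.7) become

$$kE^k=By^k+O(k^{-1/2}),\qquad\log\frac{y_\nu^{k+1}}{y_\nu^k}=\frac1k\left(1-\frac{\langle B_\nu,By^k\rangle}{\gamma_\nu}\right)+O(k^{-3/2}).\tag{3.15}$$

If $y\geqslant0$ and $By=0$, then $y$ is the restriction of a flex to $Z_+$, so $y=0$ by rigidity. Hence the function $\frac12\|By\|^2-\sum\gamma_\nu y_\nu$ attains its minimum over $y\geqslant0$, say at $y^*$. The multipliers $\mu_\nu=\langle B_\nu,By^*\rangle-\gamma_\nu$ are nonnegative, and $\mu^Ty^*=0$.

The quantity

$$\Lambda_k=\sum_{\nu\in Z_+}\gamma_\nu\left(y_\nu^k-y_\nu^*\log y_\nu^k\right)$$

is bounded below. By (3.15),

$$\Lambda_{k+1}-\Lambda_k=-\frac1k\left(\|B(y^k-y^*)\|^2+\mu^Ty^k\right)+O(k^{-3/2}).$$

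Thus $b_k=\|B(y^k-y^*)\|^2$ satisfies $\sum b_k/k<\infty$. It also satisfies $b_{k+1}-b_k=O(1/k)$. If $b_k\geqslant\alpha>0$, then $b_l\geqslant\alpha/2$ for $k\leqslant l\leqslant(1+c\alpha)k$, and convergence of the series allows this only for finitely many $k$. Hence $b_k\to0$, and $kE^k\to By^*$.

We check that $By^*$ is a stress. It is orthogonal to $L$. On $Z_+$ we have $\langle J_\nu,By^*\rangle=\gamma_\nu+\mu_\nu\geqslant\gamma_\nu$. On $Z_0$ we have $\langle J_\nu,E^k\rangle=\langle J_\nu,W^kH^k\rangle\geqslant0$, and this inequality passes to the limit.

Every stress $S$ satisfies

$$\langle S,By^*\rangle=\sum y_\nu^*\langle J_\nu,S\rangle\geqslant\sum\gamma_\nu y_\nu^*=\|By^*\|^2,$$

and so $\|S\|\geqslant\|By^*\|$. Therefore $By^*=S^*$.

If $V$ is identifiable and $\phi_k\to0$, the argument of Corollary 3.5 shows that $x^k\to x^*$ after reordering. We then apply the first part from a late iterate. The last statement follows from [10] and Lemma 2.6. □

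**REMARK 3.9.** Rigidity is necessary for a bound $d_k\leqslant C/k$ that is uniform over nearby starts. Suppose that $x^*$ is not rigid. Subtracting a flex of the form $(W^*D,-DH^*)$, we find a nonzero flex $v$ with all $v_{(i_a,a)}=0$. Start from $x^*+tv$, with $t^2$ added to the entries outside $P$. Then $d_0\geqslant ct$ and $\phi_0=O(t^2)$. In $k$ iterations each term moves by at most $2\sum_{l<k}\sqrt{\delta_l}\leqslant2\sqrt k\,\phi_0$. When $k$ is a small multiple of $t^{-2}$, the error is therefore still at least $ck^{-1/2}$.

### 3.4. When the Factorization Is Positive

At the smallest conceivable inner dimension, we can say exactly when the residual tends to zero linearly.

**THEOREM 3.10.** *Let $V$ be indecomposable and $r=\operatorname{rank}V$. For a positive start, the following are equivalent:*

*(i) $k\phi_k\to0$;*

*(ii) the iterates converge to a positive exact factorization;*

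*(iii) $\phi_k=O(q^k)$ for some $q<1$.*

*They hold for all starts sufficiently close to a positive exact factorization with $r$ terms.*

*Proof.* Clearly (iii) implies (i). Under (i), Theorem 3.1 applies, and no term vanishes because $\operatorname{rank}V=r$. Lemma 2.4(a) then gives (ii).

Now let $(W,H)$ be close to a positive exact factorization with $r$ terms, so that both factors have rank $r$. Let $Q$ and $Q'$ be the orthogonal projections onto $\ker W^T$ and $\ker H$. Then $QV=-QR$ and $VQ'=-RQ'$. With $V^\dagger$ the pseudoinverse,

$$QRQ'=-QVV^\dagger VQ'=-QRV^\dagger RQ'=O(\phi^2).$$

The remaining parts of $R$ are $O(\|W^TR\|+\|RH^T\|)$. Hence $\phi\leqslant C\|\nabla\|$.

All entries of $W$ and $H$ are bounded away from zero, so Lemma 2.1 gives $\|\nabla\|\leqslant C\sqrt\delta$. Thus $\phi_k$ contracts geometrically while the iterates remain close. The steps are $O(\phi_k)$, so the iterates do remain close if the start is close enough. This proves the last statement, and shows that (ii) implies (iii). □

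## 4. Examples and a Comparison with HALS

The constants below are computed exactly from (2.3).

**EXAMPLE 1.** Let $r=2$ and

$$H=W^T=\begin{bmatrix}1&0&1\\0&1&1\end{bmatrix},\qquad V=\begin{bmatrix}1&0&1\\0&1&1\\1&1&2\end{bmatrix}.$$

The factors are sufficiently scattered. The stresses are the matrices

$$\begin{bmatrix}t&\alpha+t&-t\\ \beta+t&t&-t\\-t&-t&t\end{bmatrix},\qquad\alpha,\beta\geqslant1,\quad t\in\mathbb R .$$

The norm is least at $\alpha=\beta=1$ and $t=-2/9$. So every run whose residual tends to zero satisfies

$$k(W^kH^k-V)\longrightarrow\frac19\begin{bmatrix}-2&7&2\\7&-2&2\\2&2&-2\end{bmatrix},\qquad k\phi_k\longrightarrow\frac{\sqrt{14}}3 .$$

**EXAMPLE 2.** The same behavior occurs for positive data. Following [12], let $r=3$, let the columns of $H=W^T$ be the six permutations of $(1,\alpha,0)^T$, and take $0<\alpha<\frac12$. Then $V=H^TH$ is positive. The cone $\{y:y^TH\geqslant0\}$ is generated by the coordinate vectors and the permutations of $(-\alpha,1,1)^T$, so $H$ is sufficiently scattered.

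Let $N$ be the indicator matrix of the zeros of $H$, and put $G=HH^T$. By symmetry, the least stress satisfies $HS^*=\lambda N$ and $S^*H^T=\lambda N^T$ for some $\lambda\geqslant2\alpha(1+\alpha)$. The least norm solution of these equations has squared norm

$$\lambda^2\left[2\operatorname{tr}(G^{-1}NN^T)-\operatorname{tr}\big((G^{-1}NH^T)^2\big)\right].$$

Here $G=2(1-\alpha+\alpha^2)I+2\alpha\mathbf 1\mathbf 1^T$, $NN^T=2I$, and $NH^T=(1+\alpha)(\mathbf 1\mathbf 1^T-I)$. Therefore

$$\kappa^2=2\alpha^2(2+8\chi-\chi^2),\qquad\chi=\frac{(1+\alpha)^2}{1-\alpha+\alpha^2}.$$

For $\alpha=\frac13$, every run whose residual tends to zero has $k\phi_k\to2\sqrt{41}/7$.

The slowness in these examples belongs to the algorithm and not to the problem. One iteration of HALS replaces each of $h_1,\dots,h_r,w_1,\dots,w_r$ in turn by its exact nonnegative minimizer, at a cost comparable to that of (1.2) [8].

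**PROPOSITION 4.1.** *Let $x^*$ be rigid. There is $q<1$ such that, if $d_0$ and $\sigma$ are sufficiently small, the HALS iterates for $\hat V$ satisfy $\|W^kH^k-V\|\leqslant C(q^k+\sigma)$.*

*Proof.* HALS commutes with rescaling. Each block problem is uniformly strongly convex near $x^*$, so the change $\Delta$ in one iteration satisfies $\|\Delta\|^2\leqslant C\delta$. The iterates therefore stay close to $x^*$, as in Lemma 3.6, and (3.11) and (3.12) hold.

Just after a block is updated, optimality implies that the inner product of its gradient with its difference from $x^*$ is at most zero. Summing over the blocks gives

$$\langle\nabla,x-x^*\rangle\leqslant C\|\Delta\|(d+\phi).$$

By (3.12), $\delta_k\geqslant c\phi_k^2$ as long as $\phi_k\geqslant4\sigma$, and the result follows. □

Now fix a positive start near a rigid factorization with $\kappa>0$, and a sufficiently large constant $A$. As $\sigma\to0$, HALS reaches $\|W^kH^k-V\|\leqslant A\sigma$ in $O(\log(1/\sigma))$ iterations. By (3.13), the Lee–Seung algorithm needs $\Theta(1/\sigma)$ iterations.

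## 5. Final Remarks

For indecomposable data, the Lee–Seung residual can be $o(1/k)$ only if the limiting factorization has no zero entry. Zeros in the data exclude this, and so does identifiability with $r\geqslant2$. Near a rigid factorization, the leading term of the residual is the solution of a convex quadratic program, although (1.1) is not convex. The two lines of (2.3) are the contributions of the two ISRA steps, which gives a precise form to the connection proposed in [9].

Two questions remain. Away from rigid factorizations, our bound on the residual concerns its upper limit, and we do not know whether (3.1) holds with the lower limit. We also have not determined the exact rate at an identifiable factorization that is not rigid; Remark 3.9 shows that the worst case error in the factors is then of order at least $k^{-1/2}$.

## REFERENCES

[1] H. Attouch and J. Bolte, *On the convergence of the proximal algorithm for nonsmooth functions involving analytic features*, Math. Program., 116 (2009), 5–16.

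[2] W. Azizian, F. Iutzeler, J. Malick, and P. Mertikopoulos, *The rate of convergence of Bregman proximal methods: local geometry vs. regularity vs. sharpness*, arXiv:2211.08043.

[3] R. Badeau, N. Bertin, and E. Vincent, *Stability analysis of multiplicative update algorithms and application to nonnegative matrix factorization*, IEEE Trans. Neural Networks, 21 (2010), 1869–1881.

[4] H. Chen and A. M.-C. So, *On the iterate convergence of Bregman projected gradient method*, arXiv:2608.05035.

[5] A. Cichocki, R. Zdunek, and S. Amari, *Hierarchical ALS algorithms for nonnegative matrix and 3D tensor factorization*, Lecture Notes in Computer Science, 4666 (2007), 169–176.

[6] M. E. Daube-Witherspoon and G. Muehllehner, *An iterative image space reconstruction algorithm suitable for volume ECT*, IEEE Trans. Med. Imaging, 5 (1986), 61–66.

[7] P. P. B. Eggermont, *Multiplicative iterative algorithms for convex programming*, Linear Algebra Appl., 130 (1990), 25–42.

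[8] N. Gillis and F. Glineur, *Accelerated multiplicative updates and hierarchical ALS algorithms for nonnegative matrix factorization*, Neural Computation, 24 (2012), 1085–1105.

[9] J. Han, L. Han, M. Neumann, and U. Prasad, *On the rate of convergence of the image space reconstruction algorithm*, Operators and Matrices, 3 (2009), 41–58.

[10] K. Huang, N. D. Sidiropoulos, and A. Swami, *Non-negative matrix factorization revisited: uniqueness and algorithm for symmetric decomposition*, IEEE Trans. Signal Process., 62 (2014), 211–224.

[11] R. Krone and K. Kubjas, *Uniqueness of nonnegative matrix factorizations by rigidity theory*, SIAM J. Matrix Anal. Appl., 42 (2021), 134–164.

[12] H. Laurberg, M. G. Christensen, M. D. Plumbley, L. K. Hansen, and S. H. Jensen, *Theorems on positive data: on the uniqueness of NMF*, Comput. Intell. Neurosci. (2008), Article 764206.

[13] D. D. Lee and H. S. Seung, *Algorithms for non-negative matrix factorization*, Advances in Neural Information Processing Systems, 13 (2001), 556–562.

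[14] C.-J. Lin, *On the convergence of multiplicative update algorithms for nonnegative matrix factorization*, IEEE Trans. Neural Networks, 18 (2007), 1589–1596.

[15] Z.-Q. Luo and P. Tseng, *Error bounds and convergence analysis of feasible descent methods: a general approach*, Ann. Oper. Res., 46 (1993), 157–178.

[16] K. Nakagawa, Y. Takei, S. Hara, and K. Watabe, *Analysis of the convergence speed of the Arimoto–Blahut algorithm by the second order recurrence formula*, arXiv:2009.08780.

[17] B. Roth and W. Whiteley, *Tensegrity frameworks*, Trans. Amer. Math. Soc., 265 (1981), 419–446.

[18] D. Soudry, E. Hoffer, M. S. Nacson, S. Gunasekar, and N. Srebro, *The implicit bias of gradient descent on separable data*, J. Mach. Learn. Res., 19 (2018), no. 70, 1–57.

[19] N. Takahashi and R. Hibi, *Global convergence of modified multiplicative updates for nonnegative matrix factorization*, Comput. Optim. Appl., 57 (2014), 417–440.
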